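# Transportation Networks with Known Costs Are Solvable with O(N log N) Weighings

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a transportation network with $N$ vertices and a Monge sequence, the greedy algorithm finds an optimal basis after fewer than $N$ comparisons of supplies with demands. Each comparison could be made on a two-pan balance without weights. We ask how many weighings are needed when there is no Monge sequence. We show that for every connected bipartite network with known costs, and for unknown real supplies and demands, a deterministic strategy finds an optimal basis or a certificate of infeasibility with $O(N\log N)$ weighings. Earlier general results give $O(N^2\log N)$. A count of signatures shows that $N-O(\log N)$ weighings are necessary on complete networks with equal sides and generic costs. Only weighings are counted, and we do not bound the computation between them.

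## 1 Introduction

In a transportation problem, sources hold given amounts of a commodity and destinations request given amounts. The commodity must be moved along the edges of a bipartite network at least cost. Often the network and its costs stay fixed while the supplies and demands vary. How much must one learn about the supplies and demands before an optimal basis can be named?

On some networks the answer is very little. Hoffman [9] showed that shipping greedily along a fixed order of the edges is always optimal precisely when the order is a *Monge sequence*. Recognition algorithms and extensions were given in [3] and [1]. Adler and Shamir [2] refined the greedy algorithm so that each step eliminates one vertex and adds one edge to a forest. With a Monge sequence, their algorithm ends with an optimal spanning tree or with a bottleneck set which proves infeasibility.

Each of its steps compares the remaining supply of a source with the remaining demand of a destination. Both quantities are net amounts of components of the forest, so the step only asks whether a set of sources outweighs a set of destinations. Suppose every supply and demand is a sealed sack. On a network with $N$ vertices, the algorithm can then be carried out on a two-pan balance, without weights, in fewer than $N$ weighings.

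Adler and Shamir also study *signatures*, the vectors of source degrees of spanning trees. By a theorem of Balinski and Russakoff [4], a complete network with generic costs has just one dual feasible tree for each signature. It therefore has fewer than $2^N$ possible optimal bases, whether or not it has a Monge sequence. This suggests a question which does not seem to have been asked: can *every* network be solved with about as few weighings as the greedy algorithm uses?

The flow on an edge of a spanning tree is the net supply of a set of vertices. It is thus enough to know the sign of the net supply of every set. Kane, Lovett and Moran [10] find all these signs with $O(N^2\log N)$ weighings, and they note that this task requires $\Omega(N^2)$. Cohen-Addad et al. [6] optimize over any family of subsets of $N$ elements with $O(N^2\log^2N)$ comparisons between members of the family. We know of no earlier subquadratic bound on weighings for the transportation problem.

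Scaling methods are more economical if arbitrary arithmetic is allowed. Orlin's algorithm [13] needs only $O(N\log N)$ shortest path computations, and these require no weighings. However, it compares amounts with successive halves of another amount, which a balance cannot do. Indeed, a balance cannot even estimate ratios: with supplies $1$ and $\alpha$ and a demand $1+\alpha$, all values $\alpha>1$ give the same outcome in every weighing.

We show that the supplies and demands need not be estimated. Our main result is that, with the costs known, $O(N\log N)$ weighings suffice on every network. Any sacks may be put on either pan. The bound is independent of the number of edges and of the sizes of the numbers. The paper is organized as follows:

- In section 3 we show when an edge of a nearly feasible tree may be contracted. This is a version of the proximity arguments of Tardos [14] and Orlin [13].
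- In section 4 we find a nearly feasible tree. The main observation is that the balance can express all the amounts, approximately, in terms of logarithmically many of them. The remaining uncertainty has such low dimension that it is cheap to deal with.
- In section 5 we combine these tools to obtain an exact solution. The difficulty is to select the vertices to work on without being able to measure ratios.
- In section 6 we derive the main theorem, including certificates of infeasibility, and obtain a lower bound from signatures.

## 2 Preliminaries

Let $G=(I,J;E)$ be a connected bipartite graph with $m\ge1$ sources $I$ and $n\ge1$ destinations $J$. Put $V=I\cup J$ and $N=m+n$. Each edge $ij$ has a known *cost* $C_{ij}\ge0$. Each vertex $v$ has an unknown real *excess* $e_v\ge0$, its supply or demand. The problem is to minimize $\sum C_{ij}x_{ij}$ over $x\ge0$, where the values of $x$ at each vertex $v$ must add up to $e_v$. We write $e(X)=\sum_{v\in X}e_v$, and similarly for other vectors. Logarithms are binary.

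A spanning tree of $G$ is *primal feasible* if it supports a feasible $x$. It is *dual feasible* if some $\pi\in\mathbb R^V$ satisfies $\pi_i-\pi_j\le C_{ij}$ on $E$, with equality on the tree. It is *optimal* if it is both. The costs are *generic* if their alternating sum around each cycle is nonzero. A *Gale certificate* of infeasibility [7] is a set $X\subseteq I$ or $X\subseteq J$ whose excess is larger than that of its set of neighbors.

A *weighing* of disjoint sets $X,Y\subseteq V$ returns the sign of $e(X)-e(Y)$. A *strategy* is a decision tree of weighings, which may depend on $G$ and $C$. Our first weighing is $I$ against $J$. If one side is heavier then it is a Gale certificate, so assume $e(I)=e(J)$.

Put $b_i=e_i$ on $I$ and $b_j=-e_j$ on $J$. A weighing is then the same as a test of the sign of $\sum u_vb_v$, where $u\in\{0,\pm1\}^V$. In particular, one weighing compares $b(A)$ with $b(A')$ for any two sets, disjoint or not.

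We need a setting which is closed under contraction. A *system* consists of:

- a set $V$ of nodes;
- a known real cost $c_{uv}$ on the arc $uv$ for every ordered pair of distinct nodes, with no negative directed cycle;
- an unknown vector $b$ of signed excesses, with $b(V)=0$.

A *potential* is a vector $\pi$ with $\pi_u-\pi_v\le c_{uv}$ on all arcs, and arcs with equality are *tight*. A potential is *optimal* if it maximizes $\sum b_v\pi_v$. This is the dual of the uncapacitated minimum cost flow problem.

A *dual feasible tree* of a system is a set of arcs which are tight for some potential and which form a spanning tree when directions are ignored. The *flow* on its arc $uv$ is $y_{uv}=b(A)$, where $A$ is the side containing $u$ once the arc is removed. The net outflow at each node $v$ is then $b_v$. The tree is *optimal* if all its flows are nonnegative. Such a tree exists by linear programming duality.

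Let $W(k)$ be the least number of weighings that suffices to find an optimal tree in every system with at most $k+1$ nodes.

For a convex body $K\subset\mathbb R^r$ and a linear form $\ell$, the *width* of $K$ along $\ell$ is $\max_K\ell-\min_K\ell$. We use the following known results.

**Theorem 2.1**

*(a) [4] If $G$ is complete and the costs are generic, then each positive integer vector on $I$ with sum $N-1$ is the signature of exactly one dual feasible tree.*

*(b) [8] A closed halfspace containing the centroid of a convex body in $\mathbb R^r$ contains at least a fraction $(r/(r+1))^r$ of its volume.*

*(c) [5] If a convex body $K\subset\mathbb R^r$ has centroid $a$ and width $w$ along $\ell$, then $\max_K\ell-\ell(a)\ge w/(r+1)$.*

It will be enough to search for potentials.

**Lemma 2.2** *If $w$ weighings suffice to find an optimal potential in every system with at most $k+1$ nodes, then $W(k)\le w$.*

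**Proof.** Increase the costs slightly so that no nontrivial signed sum of costs of distinct arcs is zero. The tight arcs of any potential now form a forest. There are finitely many trees, so for a small enough increase every dual feasible tree is also dual feasible for the original costs.

Find an optimal potential $\pi$ for the new costs. While the tight arcs are disconnected, raise the potential on one component until another arc becomes tight. This gives a dual feasible tree containing every arc tight at $\pi$. By complementary slackness it supports an optimal flow, so its flows are nonnegative. ■

## 3 Subproblems and Contraction

Replacing each $c_{uv}$ by the length of a shortest path from $u$ to $v$ does not change the set of potentials. In a search for an optimal potential we may therefore keep the costs closed in this way. Then a potential on a nonempty set $U$ of nodes extends to all nodes by
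$$\pi_w=\min_{u\in U}(\pi_u+c_{wu}),$$
where $c_{uu}=0$. In particular, a node of excess zero may be deleted.

Suppose the arcs of a forest are tight in every optimal potential. We may then *contract* them, by substituting the corresponding equations into the constraints. The result is a system whose nodes are the components of the forest, and whose excesses are the sums over these components. Its optimal potentials correspond to those of the old system. A weighing in the new system is also a weighing in the old one.

Fix a node $z$ as the *root*, and call the other nodes *ordinary*. A component containing the root becomes the new root.

For a set $Q$ of ordinary nodes, the *subproblem on $Q$* is the system on $Q\cup\{z\}$ with excesses $b$ on $Q$ and $-b(Q)$ at $z$. Thus $z$ stands for all of $V\setminus Q$. Weighings in the subproblem are weighings in the full system, and each flow in the subproblem is $b(A)$ for some $A\subseteq V$.

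Let $X^+$ and $X^-$ be the sets of ordinary nodes outside $Q$ with positive and with negative excess. Define
$$\tau(Q)=\max\{b(X^+),\,-b(X^-)\}.$$
Since $-b(X^-)=b(V\setminus X^-)$, this quantity too has the form $b(A)$. Once the signs of the excesses are known, one weighing identifies $A$. After that, one weighing compares $\tau(Q)$ with any given flow.

**Lemma 3.1** *Let $T$ be a dual feasible tree of the subproblem on $Q$, and let $\Lambda$ be the sum of the absolute values of its negative flows. If an arc $uv$ of $T$ has $y_{uv}>\Lambda+\tau(Q)$, then it is tight in every optimal potential of the full system.*

**Proof.** Extend the potential of $T$ to a potential $\pi$ on $V$. Let $\pi^*$ be optimal and put $\phi=\pi^*-\pi$. An arc $ww'$ has $\phi_w\le\phi_{w'}$ if it is tight for $\pi$, and $\phi_w\ge\phi_{w'}$ if it is tight for $\pi^*$.

Suppose $uv$ is not tight for $\pi^*$, so that $\phi_u<\phi_v$. Let $S=\{w:\phi_w\le\phi_u\}$. No arc of $T$ enters $S$, and $uv$ leaves it. The excess of $S$ in the subproblem is therefore at least $y_{uv}-\Lambda$.

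This excess differs from $b(S)$, up to sign, by the excess of a set of ordinary nodes outside $Q$. The difference is at most $\tau(Q)$, so $b(S)>0$. No arc tight for $\pi^*$ leaves $S$. Raising $\pi^*$ slightly on $S$ thus gives a better potential, a contradiction. ■

## 4 Generating a Nearly Feasible Tree

We use the center of gravity method [11, 12] twice. In both cases we keep a convex body which contains a small cube around the unknown point. The following standard estimate allows the cuts to stay clear of that cube.

**Lemma 4.1** *Let $K\subset\mathbb R^r$ be a convex body with centroid $a$, and let $\gamma>0$. If the width of $K$ along $\ell$ exceeds $(r+1)^2\gamma$, then $K\cap\{\ell\le\ell(a)+\gamma\}$ has at most $7/8$ of the volume of $K$.*

**Proof.** By Theorem 2.1(c), $\max_K\ell-\ell(a)>(r+1)\gamma$. Shrink $K\cap\{\ell\ge\ell(a)\}$ by the factor $r/(r+1)$ towards a maximizer of $\ell$. The image lies in $K\cap\{\ell>\ell(a)+\gamma\}$. By Theorem 2.1(b), its share of the volume of $K$ is at least $(r/(r+1))^{2r}\ge\exp(-2)>1/8$. ■

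In particular, if we start with $[-2,2]^r$ and always retain a cube of side $2\delta$, then there are at most $8r\ln(2/\delta)$ such cuts.

The first application reduces the dimension. For $D\subseteq Q$, let $b_D$ denote the restriction of $b$ to $D$.

**Lemma 4.2** *Let $Q$ be a set of $q$ nodes with $|b_v|\le1$ for $v\in Q$, and let $0<\delta\le1$. With at most $8q\ln(2/\delta)$ weighings one can find a set $D\subseteq Q$ with $|D|\le\log(1+2q/\delta)$, and linear forms $\ell_v$ on $\mathbb R^D$ with coefficients in $\{0,\pm1\}$, such that*
$$|b_v-\ell_v(b_D)|\le2(q+1)^3\delta\qquad\text{for all }v\in Q.$$

**Proof.** Start with $K=[-2,2]^Q$, which contains the cube $B=b_Q+[-\delta,\delta]^Q$. Let $a$ denote the current centroid.

Suppose some $u\in\{0,\pm1\}^Q$ has $|u\cdot a|\le\delta$, and the width of $K$ along $u$ exceeds $(q+1)^3\delta$. Weigh $u\cdot b_Q$, and replace $u$ by $-u$ if necessary so that $u\cdot b_Q\le0$. On $B$ we have
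$$u\cdot x\le q\delta\le u\cdot a+(q+1)\delta .$$
The cut of Lemma 4.1 with $\gamma=(q+1)\delta$ therefore retains $B$. Make this cut and repeat. After at most $8q\ln(2/\delta)$ weighings no such $u$ is left. Since $a$ and $b_Q$ both lie in $K$, every $u\in\{0,\pm1\}^Q$ now satisfies
$$|u\cdot a|\le\delta\quad\Longrightarrow\quad|u\cdot b_Q|\le2(q+1)^3\delta. \tag{4.1}$$

Choose a maximal set $D\subseteq Q$ such that the sums $a(X)$, for $X\subseteq D$, differ pairwise by more than $\delta$. These sums lie in an interval of length $2q$, which gives the bound on $|D|$.

For $v\in D$, let $\ell_v$ be the coordinate $v$. For $v\notin D$, two subsets of $D\cup\{v\}$ have sums within $\delta$, and exactly one of them contains $v$. The difference of their incidence vectors is a vector $u$ with $u_v=1$ and $|u\cdot a|\le\delta$. Put $\ell_v(\theta)=-\sum_{w\in D}u_w\theta_w$ and apply (4.1). ■

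We can now search in $\mathbb R^D$. Testing every flow of every candidate tree would still be too expensive. The next lemma replaces these tests by a short chain of comparisons. Its argument is due to Kane, Lovett and Moran [10, section 3].

**Lemma 4.3** *Let $g_0=0,g_1,\dots,g_q$ be linear forms on $\mathbb R^d$ with integer coefficients of absolute value at most $q$. There are indices $0=j_0<j_1<\dots<j_t$, with $t\le d\log(4q^2+1)$, such that every $g_j$ is a combination of the forms $h_i=g_{j_i}-g_{j_{i-1}}$ with coefficients in $\{0,1,2\}$.*

**Proof.** Scan $j=1,\dots,q$, and select $j$ unless $g_j$ is such a combination of the differences formed so far. A selected form satisfies $g_{j_s}=h_1+\dots+h_s$, so only the bound on $t$ needs proof.

Suppose two distinct subsets of the $h_i$ have the same sum. Then $h_s=\sum_{i<s}\alpha_ih_i$ for some $s$ and some $\alpha_i\in\{0,\pm1\}$. Hence $g_{j_s}=\sum_{i<s}(1+\alpha_i)h_i$, and $j_s$ would not have been selected. The $2^t$ subset sums are therefore distinct. Their coefficients are integers of absolute value at most $2qt\le2q^2$, so $2^t\le(4q^2+1)^d$. ■

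The following proof alternates between testing a certificate for the current center and cutting. Cohen-Addad et al. [6, section 3] use this pattern with the ellipsoid method. Here it is run in logarithmic dimension, on an approximate model of the data.

**Proposition 4.4** *Let $Q$ be a set of $q$ ordinary nodes with $M=\max_{v\in Q}|b_v|>0$. Let $0<\varepsilon\le1/2$ and $L=\log((q+1)/\varepsilon)$. With $O(qL+L^4)$ weighings one can find a dual feasible tree of the subproblem on $Q$ whose flows are all at least $-\varepsilon M$.*

**Proof.** Weighings are unaffected by positive scaling, so assume $M=1$. Put
$$\delta=\frac{\varepsilon}{12(q+1)^7},\qquad\gamma=6(q+1)^4\delta .$$
Apply Lemma 4.2, using $O(qL)$ weighings, and let $d=|D|=O(L)$. Since $M=1>2(q+1)^3\delta$, the set $D$ is not empty.

Define $\ell_z=-\sum_{v\in Q}\ell_v$, and $\ell_A=\sum_{v\in A}\ell_v$ for $A\subseteq Q\cup\{z\}$. Up to sign, $\ell_A$ is a sum over a subset of $Q$. Its coefficients are thus integers of absolute value at most $q$. On the cube $B=b_D+[-\delta,\delta]^D$, the form $\ell_A$ differs from the excess of $A$ in the subproblem by at most
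$$2q(q+1)^3\delta+qd\delta\le\gamma/2. \tag{4.2}$$

Start with $K=[-2,2]^D$ and proceed in rounds. In each round, let $a$ be the centroid of $K$. Compute an optimal tree $T$ on $Q\cup\{z\}$ for the known excesses $\ell_v(a)$. Its true flows $y_1,\dots,y_q$ are the excesses of known sets $A_1,\dots,A_q$. Put $g_j=\ell_{A_j}$, $g_0=0$ and $y_0=0$. Since $T$ is optimal at $a$, we may number the arcs so that
$$0=g_0(a)\le g_1(a)\le\dots\le g_q(a).$$
Apply Lemma 4.3. This gives $t=O(L^2)$ forms $h_i$, each with $h_i(a)\ge0$.

For each $i$ such that the width of $K$ along $h_i$ exceeds $(d+1)^2\gamma$, compare $y_{j_i}$ with $y_{j_{i-1}}$. If $y_{j_i}<y_{j_{i-1}}$, then (4.2) gives $h_i\le\gamma\le h_i(a)+\gamma$ on $B$. In that case make the cut of Lemma 4.1, which retains $B$, and begin a new round. If no comparison leads to a cut, output $T$.

There are $O(d\ln(2/\delta))=O(L^2)$ rounds, so the rounds use $O(L^4)$ weighings in total.

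Consider the last round. If $h_i$ was tested, then $h_i(b_D)\ge-\gamma$ by (4.2). If it was not, then $h_i(b_D)\ge h_i(a)-(d+1)^2\gamma$. In both cases $h_i(b_D)\ge-(q+1)^2\gamma$. By Lemma 4.3 and (4.2), every flow satisfies
$$y_j\ge-2q(q+1)^2\gamma-\gamma/2\ge-2(q+1)^3\gamma=-\varepsilon.\quad■$$

## 5 Generating an Optimal Tree

Consider a system with $k\ge1$ ordinary nodes. Throughout this section $k$ denotes their initial number, and $\lambda=\log(k+1)$.

We delete ordinary nodes of excess zero. The others are kept, with their signs, in a list $v_1,v_2,\dots$ sorted by decreasing absolute excess. Write
$$\beta_i=|b_{v_i}|,\qquad Q_q=\{v_1,\dots,v_q\},\qquad\tau_q=\tau(Q_q),\qquad\rho_q=\sum_{i>q}\beta_i .$$
Taking $\beta_i=0$ beyond the end of the list, we have
$$\rho_q/2\le\tau_q\le\rho_q,\qquad\beta_{q+1}\le\tau_q\le k\beta_{q+1}. \tag{5.1}$$

Let $q^+$ be the least index $i\ge q$ with $\rho_i\le\rho_q/2$. This inequality says that $\rho_i\le\beta_{q+1}+\dots+\beta_i$, which is one weighing. Binary search therefore finds $q^+$ with $O(\lambda)$ weighings. For $q<i\le q^+$ we have $\rho_{i-1}>\rho_q/2$, and hence
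$$\beta_i>\rho_q/(2k). \tag{5.2}$$

The algorithm keeps a number $p$, at most the length of the list, such that
$$\beta_p\ge\beta_1/(2k^2). \tag{5.3}$$
No weighing tests (5.3). It will follow from the earlier outcomes.

Each step looks somewhat beyond the first $p$ nodes, far enough for the remaining excess to be halved twice. Usually we can afford to apply Proposition 4.4 to all these nodes. If a halving takes in too many new nodes, we cannot afford it, because the new nodes may be tiny and nothing would be gained. We then solve the subproblem on the preceding nodes exactly. Afterwards the new nodes are known to be large.

```
algorithm SOLVE;
begin
  sort the list;  p ← 1;
  while the list is not empty do
  begin
    q0 ← min{3p, length of the list};  q1 ← q0⁺;  q2 ← q1⁺;
    if q1 > 9·q0 or q2 > 9·q1 then                      /* jump */
    begin
      if q1 > 9·q0 then q ← q0 else q ← q1;
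      p ← q⁺ − q;
      find an optimal tree on Q_q recursively;
      contract its arcs with flow greater than τ_q
    end
    else begin
      find a dual feasible tree on Q_q2 with all flows ≥ −β1/(4k⁴);
      y* ← its ⌈p/2⌉-th largest flow;
      if y* > τ_q0 then                                 /* closing */
        begin contract ⌈p/2⌉ arcs of largest flow;  p ← 1 end
      else                                              /* doubling */
        begin contract the arcs with flow greater than τ_q0;  p ← 2p end
    end;
    update the list
  end;
  undo the contractions and deletions, and output the potential
end
```

**Lemma 5.1** *Every contracted arc is tight in all optimal potentials of the current system, and (5.3) holds at the beginning of every step. A jump or a doubling step at least doubles $p$ and leaves the list nonempty.*

**Proof.** Condition (5.3) is trivial when $p=1$. Assume that it holds at the beginning of a step.

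We first check the contractions. In a jump, Lemma 3.1 applies with $\Lambda=0$.

In the other steps, each of $v_1,\dots,v_p$ meets at most $k$ tree arcs. By (5.3), one of these has a flow of absolute value at least $\beta_1/(2k^3)$. Such a flow is positive, since all flows are at least $-\beta_1/(4k^4)$. An arc meets only two nodes, so
$$y^*\ge\beta_1/(2k^3)\qquad\text{and}\qquad\Lambda\le\beta_1/(4k^3)\le y^*/2 .$$
Moreover, $\tau_{q_2}\le\rho_{q_2}\le\rho_{q_0}/4\le\tau_{q_0}/2$. In both a closing step and a doubling step, a contracted arc has flow $y$ with $y\ge y^*$ and $y>\tau_{q_0}$. Hence $y>\Lambda+\tau_{q_2}$, and Lemma 3.1 applies.

It remains to check the new value of $p$ after a jump or a doubling step. Let $\tau$ be the threshold used in the step, namely $\tau_q$ or $\tau_{q_0}$. Every uncontracted tree arc has a flow of absolute value at most $\tau$. For negative flows in a doubling step, this follows from $\Lambda\le y^*\le\tau$.

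After contraction, the excess of an ordinary node of the subproblem is its net outflow on these arcs. Its absolute value is thus at most $k\tau$. Ordinary nodes outside the subproblem have absolute excess at most $\tau$, by (5.1). So the new value of $\beta_1$ is at most $k\tau$. It suffices to exhibit as many untouched nodes as the new value of $p$, each of absolute excess at least $\tau/(2k)>0$.

In a jump, the nodes $v_{q+1},\dots,v_{q^+}$ qualify by (5.2). Their number is $q^+-q>8q\ge8p$, where $p$ is the old value.

In a doubling step, $\tau_{q_0}\ge y^*>0$. The list therefore extends beyond $q_0$, and $q_0=3p$. Fewer than $\lceil p/2\rceil$ arcs are contracted, and they touch fewer than $p$ nodes. At least $2p$ nodes of $Q_{q_0}$ are untouched. By (5.1), each has absolute excess at least $\beta_{q_0+1}\ge\tau/k$. ■

**Lemma 5.2** *Algorithm SOLVE terminates with an optimal potential. The values of $p$ at the beginnings of the steps add up to at most $4k$. The sizes $q$ of the subproblems in the jumps add up to at most $k/2$.*

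**Proof.** Since $p\le k$, Lemma 5.1 divides the steps into runs, each ending with a closing step. Within a run, $p$ at least doubles from one step to the next. If its last value is $p'$, then the sum over the run is less than $2p'$, while the closing step contracts $\lceil p'/2\rceil$ arcs. There are at most $k$ contractions altogether. This proves termination and the bound $4k$. The output is optimal by Lemma 5.1.

In a jump, $q$ is less than one eighth of the next value of $p$. Summing gives the bound $k/2$. ■

**Theorem 5.3** *$W(k)=O(k\log(k+1))$.*

**Proof.** The initial sorting takes $O(k\lambda)$ weighings. Updating the list takes $O(\lambda)$ weighings per contraction, by binary insertion.

In a step which begins with the value $p$, the subproblem has at most $81q_0\le243p$ ordinary nodes. Finding $q_1$ and $q_2$, sorting the flows and comparing them with the threshold take $O(p\lambda)$ weighings. By Lemma 5.2, everything except finding the trees takes $O(k\lambda)$ weighings.

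Suppose that the tree in each closing or doubling step can be found with $O(pf(k))$ weighings, where $f$ is nondecreasing and $f(k)\ge\lambda$. Lemmas 2.2 and 5.2 then give, for an absolute constant $\kappa$,
$$W(k)\le\kappa kf(k)+\max\Big\{\sum_iW(k_i):\ k_i\ge1,\ \sum_ik_i\le k/2\Big\}.$$
By induction, $W(k)\le2\kappa kf(k)$.

We use this twice. First, Proposition 4.4 with $\varepsilon=1/(4k^4)$ finds the tree with $O(p\lambda+\lambda^4)$ weighings. So $f(k)=\lambda^4$ is admissible, and
$$W(k)=O(k\log^4(k+1)). \tag{5.4}$$

Second, use Proposition 4.4 only when $p\ge\lambda^3$, where it takes $O(p\lambda)$ weighings. When $p<\lambda^3$, find an optimal tree of the subproblem by (5.4). This takes $O(p\log^4(243\lambda^3+1))=O(p\lambda)$ weighings. Thus $f(k)=\lambda$ is admissible. ■

## 6 Gale Certificates and Signatures

We now return to the bipartite network, in which edges may be missing and the problem may be infeasible.

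**Theorem 6.1** *For every connected bipartite network with $N$ vertices and known nonnegative costs, there is a deterministic strategy with the following property. For every real excess vector $e\ge0$, it makes $O(N\log N)$ weighings and outputs an optimal spanning tree if the problem is feasible, and a Gale certificate otherwise.*

**Proof.** As in section 2, assume $e(I)=e(J)$. Let $C_{\max}$ be the largest edge cost. Form a system on $V$ in which the arc from $i\in I$ to $j\in J$ has cost $C_{ij}$ when $ij\in E$. All other arcs are *artificial* and have cost $H=NC_{\max}+1$. Find an optimal tree by Theorem 5.3, and let $\pi$ be its potential. Use $N-1$ further weighings to determine which of its flows are positive.

Suppose an artificial arc $uv$ has positive flow. Then $\pi_u-\pi_v=H$. Among the values of $\pi$ between $\pi_v$ and $\pi_u$, two consecutive ones differ by more than $C_{\max}$. Let $S$ be the set of vertices whose potential is above this gap.

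Costs are nonnegative, so no tight arc enters $S$. Hence $b(S)\ge y_{uv}>0$, that is, $e(S\cap I)>e(S\cap J)$. If $i\in S\cap I$ and $ij\in E$, then $\pi_j\ge\pi_i-C_{\max}$, so $j\in S$. Thus $S\cap I$ is a Gale certificate.

Otherwise the positive flows lie on a forest $F\subseteq E$ and form a feasible solution. From now on consider only the constraints $\pi_i-\pi_j\le C_{ij}$ for $ij\in E$. If the tight edges do not connect $G$, raise or lower $\pi$ on one of their components until another edge becomes tight. This is possible because $G$ is connected. Repeat until the tight edges connect $G$, and extend $F$ to a spanning tree of tight edges. This tree is both primal and dual feasible, and no further weighings were needed. ■

Signatures show that the bound cannot in general be improved by more than a logarithmic factor.

**Proposition 6.2** *If $G$ is complete and the costs are generic, then every strategy which finds an optimal tree makes at least $\log\binom{N-2}{m-1}$ weighings on some feasible problem. For $m=n$ this is $N-O(\log N)$.*

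**Proof.** By Theorem 2.1(a) there are $\binom{N-2}{m-1}$ dual feasible trees. Fix one of them, $T$. The excess vectors which give positive flow on all its edges form a nonempty open subset of the hyperplane $e(I)=e(J)$. For these vectors, complementary slackness determines the optimal potential up to a constant. Its tight edges are exactly those of $T$, by genericity, so $T$ is the only optimal tree.

Choose one such vector for each tree, avoiding all hyperplanes $e(X)=e(Y)$ other than $e(I)=e(J)$. On the chosen vectors each weighing has at most two outcomes, and the strategy must distinguish all of them. ■

Proposition 6.2 applies to networks with a Monge sequence as well. When such a network is complete, with equal sides and generic costs, the algorithm of [2] is within $O(\log N)$ weighings of the best possible.

## 7 Summary

A Monge sequence makes the transportation problem easy in two respects: little has to be computed, and little has to be learned about the supplies and demands. We have shown that the second advantage is shared, up to a logarithmic factor, by all networks with known costs. An optimal basis or a Gale certificate can always be found with $O(N\log N)$ weighings, the order needed merely to sort the excesses. By Theorem 5.3, the same bound holds for uncapacitated minimum cost flow on a complete directed graph with no negative cycle.

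Three questions remain. First, the count of signatures leaves open the possibility that $O(N)$ weighings always suffice. Second, the greedy algorithm puts only sources on one pan and only destinations on the other, whereas our strategy mixes them. Is a near-linear bound possible under that restriction? Finally, our strategy computes centroids, and we have not bounded its running time. Is there a fast combinatorial algorithm which uses as few weighings?
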